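# The Minimax Rate for the Ideal Eigenvalue-Regularized Integrated Covariance Matrix under Pervasive Factors and Non-Synchronous Trading

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integrated covariance matrix estimator of Lam and Feng (2018) approaches an ideal rotation-equivariant matrix at the rate $n^{-1/6}$, where $n$ is the number of all-refresh times. Their dimension $p$ has order $n$ without pervasive factors and order $n^{2/3}$ with them. We keep their eigenvectors and their ideal matrix, and estimate each eigenvalue by pre-averaging with its own data-driven window. For $2\le p\le n^2$ and any number of factors, the relative spectral error in each partition of the data has order
$$n^{-1/4}(\log p)^{1/2}+p^{1/4}n^{-1/2}.$$
We assume continuous prices, a bounded Sharpe ratio, and exogenous volatility, trading times and noise. The spot covariance is nondegenerate, has trace $O(p)$ and is bounded by a multiple of its partition average. Refresh times are $O(1/n)$ apart, and the noise is weakly dependent with eight moments. We prove that the rate is minimax over this class, so that the ideal matrix is uniformly consistently estimable if and only if $p=o(n^2)$. The second term comes from non-synchronous trading of a pervasive factor, and it persists without microstructure noise.

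*Key words and phrases.* High frequency data; Minimax rate; Non-synchronous trading; Nonlinear shrinkage; Pervasive factors; Pre-averaging.

*JEL classification:* C13, C14, C55, C58.

## 1 Introduction

Transaction records allow the risk of a large portfolio to be measured from a few days of prices. Two features of such records complicate the task: prices carry microstructure noise, and assets trade at different times. For a fixed number of assets, the two-scale estimator of Zhang (2011), the realized kernel of Barndorff-Nielsen et al. (2011) and the pre-averaging estimators of Christensen et al. (2010) handle both.

When the number $p$ of assets is large, these estimators need regularization. One approach assumes structure, such as sparsity (Tao et al., 2013) or a factor model (Dai et al., 2019). Another keeps estimated eigenvectors and corrects only the eigenvalues, by a formula (Ledoit and Wolf, 2012) or by data splitting (Abadir et al., 2014; Lam, 2016).

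Lam and Feng (2018) develop data splitting for noisy, non-synchronous prices. Their estimator, NERIVE, is compared with an ideal matrix that has the same eigenvectors and the true variances along them. Their Theorem 2 gives a relative error of order $n^{-1/6}$ when $p\asymp n$ and there are no pervasive factors, or when $p\asymp n^{2/3}$ and there are. Their Remark 1 leaves the theory for faster base estimators open. Their Remark 3 conjectures that factors should not rule out $p\asymp n$.

The closest related method is that of Liu et al. (2016), who apply a univariate quasi-likelihood estimator along each held-out eigenvector. Their limit theory assumes bounded eigenvalues. Wang et al. (2019) base shrinkage on block averages, and derive a limiting spectrum when the population eigenvalues are $o(p^{1/2})$. Neither setting includes a market factor. Entrywise error bounds do allow one, but they transfer to the variance along a unit vector $u$ at the cost of a factor $\|u\|_1^2$ (Fan et al., 2012), which can equal $p$.

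An example shows why factors matter. Let the spot covariance be $I_p+1_p1_p^{\rm T}$. Let $u$ have entries $p^{-1/2}$ on half of the assets and $-p^{-1/2}$ on the rest, so that the portfolio $u$ is market neutral with variance one. If the prices of the first half are stale by $1/(2n)$, the recorded value of the portfolio contains a market move of variance $p/(8n)$. For a single asset, staleness is negligible beside the noise (Xia and Zheng, 2018). For this portfolio it is as large as the noise when $p\asymp n$, and larger beyond that.

In this paper we determine how well the ideal matrix of a partition can be estimated. Under the assumptions of Section 3, which include exogenous volatility and a bounded Sharpe ratio but do not restrict the number of factors, the minimax rate for $2\le p\le n^2$ is
$$\rho_{n,p}=n^{-1/4}(\log p)^{1/2}+p^{1/4}n^{-1/2}.\tag{1.1}$$
The first term dominates up to $p\asymp n\log^2n$, a range that contains both regimes of Lam and Feng (2018). The key to the upper bound is that staleness can be severe along only a few orthogonal directions. Our estimator finds these directions from the data and lengthens the window for them, which keeps the logarithm out of the second term.

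Section 2 gives the model and the estimator. Section 3 contains the assumptions, the upper and lower bounds and an application to portfolios. Section 4 discusses implementation, Section 5 concludes, and Section 6 contains the proofs.

## 2 Framework and Methodology

The $p$ log-prices follow
$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a $p$-dimensional Brownian motion for a filtration $\{\mathcal F_t\}$. Write $S_t=\sigma_t\sigma_t^{\rm T}$ and $\Sigma(a,b)=\int_a^bS_t\,dt$. Fix $L\ge2$ and $0=\tau_0<\dots<\tau_L=1$. We call $(\tau_{j-1},\tau_j]$ partition $j$, and put $\Sigma_j=\Sigma(\tau_{j-1},\tau_j)$.

Within partition $j$, let $\tau_{j-1}=v_0<v_1<\dots<v_{n(j)}\le\tau_j$ be the all-refresh times. Asset $k$ trades at least once in $(v_{s-1},v_s]$, and $t_s^k$ is its last trading time there. We observe
$$Y(s)=X(s)+\epsilon(s),\qquad X(s)=\big(X^{(1)}_{t_s^1},\dots,X^{(p)}_{t_s^p}\big)^{\rm T},\qquad s=1,\dots,n(j).$$
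The dependence on $j$ is suppressed. The integer $n$ is known, non-random and of the order of each $n(j)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semi-definite order.

### 2.1 Two-Scale Covariance Estimator and the Ideal Matrix

The two-scale covariance matrix of partition $j$ is
$$\widetilde\Sigma_j=\frac1K\sum_{s=K+1}^{n(j)}\big(Y(s)-Y(s-K)\big)^{\otimes2}-\gamma_j\sum_{s=2}^{n(j)}\big(Y(s)-Y(s-1)\big)^{\otimes2}.\tag{2.1}$$
Here $y^{\otimes2}=yy^{\rm T}$, $K=\lceil n^{2/3}\rceil$, and $\gamma_j$ is the correction factor in (2.3) of Lam and Feng (2018). It depends only on $n(j)$ and $K$, and lies in $[0,1/K]$ for large $n$.

Let $P_{-j}=(u_{1j},\dots,u_{pj})$ be a measurable choice of orthonormal eigenvectors of $\widetilde\Sigma_{-j}=\sum_{k\ne j}\widetilde\Sigma_k$, ordered by decreasing eigenvalue. Among matrices with these eigenvectors, the closest to $\Sigma_j$ in Frobenius norm is
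$$\Sigma_{{\rm Ideal},j}=\sum_{i=1}^pd_{ij}u_{ij}u_{ij}^{\rm T},\qquad d_{ij}=u_{ij}^{\rm T}\Sigma_ju_{ij}.$$
Put $\Sigma_{\rm Ideal}=\sum_j\Sigma_{{\rm Ideal},j}$. These are the targets of NERIVE, which estimates $d_{ij}$ by $u_{ij}^{\rm T}\widetilde\Sigma_ju_{ij}$.

### 2.2 The Proposed Integrated Covariance Matrix Estimator

For an integer window $H$, let $N=\lfloor(n(j)-1)/H\rfloor$. For $m=1,\dots,N$, block $m$ consists of the indices $(m-1)H<s\le mH$, and $\bar Y_m$ is the average of $Y(s)$ over it. For a unit vector $u$ define
$$Q_j(u,H)=\sum_{m=4}^{N-2}u^{\rm T}(\bar Y_m-\bar Y_{m-1})(\bar Y_{m+2}-\bar Y_{m-3})^{\rm T}u,\tag{2.2}$$
where an empty sum is zero.

This statistic combines pre-averaging (Jacod et al., 2009) with an autocovariance correction of the kind introduced by Zhou (1996). It is close in spirit to the pre-averaged Hayashi–Yoshida estimator of Christensen et al. (2010), and to the flat-top kernels of Varneskov (2016), who treats synchronization error as endogenous noise.

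We choose the window from a clipped realized quarticity,
$$\widehat q_{ij}=\frac1n\sum_{s=2}^{n(j)}\Big[\min\Big\{n\big(u_{ij}^{\rm T}(Y(s)-Y(s-1))\big)^2,\ p\Big\}\Big]^2.$$
Let $\widehat H_{ij}$ be the smallest power of two such that
$$\widehat H_{ij}^4\ge n^2+p^2n^{-1/4}+\widehat q_{ij}.\tag{2.3}$$
Our estimator is
$$\widehat d_{ij}=\max\{Q_j(u_{ij},\widehat H_{ij}),\,n^{-1}\},\qquad \widehat\Sigma_j=\sum_{i=1}^p\widehat d_{ij}u_{ij}u_{ij}^{\rm T},\qquad \widehat\Sigma=\sum_{j=1}^L\widehat\Sigma_j.$$
It is positive definite in every sample.

## 3 Asymptotic Theory

The following assumptions hold almost surely in every partition, with a constant $\kappa\ge1$ that does not depend on $n$ or $p$.

*Assumption on the drift:*

**(D1)** $\mu_t=\sigma_t\theta_t$, where $\theta$ is progressively measurable and $\int_0^1\|\theta_t\|^2dt\le\kappa$.

*Assumptions on the volatility:*

**(V1)** $\sigma$ is càdlàg, ${\rm tr}(S_t)\le\kappa p$, and $\lambda_{\min}(\Sigma_j)\ge1/\kappa$.

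**(V2)** $S_t\preceq\kappa\Sigma_j$ for $t\in(\tau_{j-1},\tau_j)$.

*Assumptions on the microstructure noise.* Let $\mathcal G_j$ be generated by $\sigma$, the trading times and the noise outside partition $j$. The next two assumptions concern the noise in partition $j$, conditionally on $\mathcal G_j$.

**(E1)** Each $\epsilon(s)$ has mean zero. For every unit vector $u$ and every set $\mathcal I$ of consecutive indices, $E|\sum_{s\in \mathcal I}u^{\rm T}\epsilon(s)|^8\le\kappa^8|\mathcal I|^4$.

**(E2)** Let $k_n=\lceil n^{1/2}\rceil$. For each $s$, the joint law of $(\epsilon(r))_{r\le s}$ and $(\epsilon(r))_{r\ge s+k_n}$ is within total variation distance $\kappa/n$ of the product of the two marginal laws.

*Other assumptions:*

**(A1)** $n/\kappa\le n(j)\le\kappa n$, $\max_s(v_s-v_{s-1})\le\kappa/n$ and $\tau_j-v_{n(j)}\le\kappa/n$.

**(A2)** The volatility, the trading times and the noise are jointly independent of $W$. Formally, they are $\mathcal F_0$-measurable.

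Assumption (D1) bounds the integrated squared Sharpe ratio of the market. It allows factor risk premia and a drift that depends on past prices. The trace bound in (V1) holds whenever individual variances are bounded, whatever the factor structure. Assumption (V2) prevents the variance of a portfolio from concentrating in a short interval. It makes explicit a bound used in (7.12) of Lam and Feng (2018).

Assumptions (E1) and (E2) cover heteroskedastic noise that is $m$-dependent for a fixed $m$ and has bounded eighth moments in every direction. Lam and Feng (2018) require a mixing coefficient of order $1/n$ already at lag one.

The two sets of assumptions are not nested. We need none of their recursions for conditional moments, but they allow some drifts outside (D1), and a dependence of order $1/n$ between noise and prices. Both sets take the volatility to be exogenous.

Define
$$\ell_n=\max_{1\le j\le L}\big\|\widehat\Sigma_j\Sigma_{{\rm Ideal},j}^{-1}-I_p\big\|.$$

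**Theorem 1.** *Let (D1), (V1), (V2), (E1), (E2), (A1) and (A2) hold, and let $2\le p\le n^2$. There is a constant $C$, depending only on $\kappa$ and $L$, such that for all $x\ge1$,*
$$\mathbb P(\ell_n>x\rho_{n,p})\le C(x^{-4}+n^{-1/4}).\tag{3.1}$$
*Moreover,*
$$\big\|\Sigma_{\rm Ideal}^{-1/2}\widehat\Sigma\,\Sigma_{\rm Ideal}^{-1/2}-I_p\big\|\le\ell_n=O_P(\rho_{n,p}),\tag{3.2}$$
$$\big\|\widehat\Sigma\,\Sigma_{\rm Ideal}^{-1}-I_p\big\|\le\ell_n\sum_{j=1}^L\big\|\Sigma_{{\rm Ideal},j}\Sigma_{\rm Ideal}^{-1}\big\|.\tag{3.3}$$
*If there are no pervasive factors, in the sense that $\sup_t\|S_t\|$ is bounded, then (3.3) is also $O_P(\rho_{n,p})$.*

For $p\asymp n$ the rate is $n^{-1/4}(\log n)^{1/2}$, with or without factors. The new estimator therefore covers the dimension that Lam and Feng (2018) conjectured for NERIVE, at a faster rate. Its error $\ell_n$ remains $o_P(n^{-1/6})$ for all $p=o(n^{4/3})$.

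**Remark 1.** The proof uses only that $P_{-j}$ is orthogonal and is computed from returns within the other partitions. The theorem thus also holds for eigenvectors taken from a kernel or pre-averaging estimator, with the corresponding ideal matrix.

**Remark 2.** Lam and Feng (2018) state their rate for the left side of (3.3) under factors as well. Their proof treats the sum in (3.3) as bounded, and whenever it is, Theorem 1 gives the rate $\rho_{n,p}$ in that norm. Boundedness does not follow from positive definiteness, however. For $A_\pm=I_2+\big((p^{1/2},\pm1)^{\rm T}\big)^{\otimes2}$, the matrix $A_+(A_++A_-)^{-1}$ has an entry equal to $p^{1/2}/4$. Under factors, our unconditional claim for the sum $\widehat\Sigma$ is therefore the symmetric bound (3.2).

### 3.1 Minimax Lower Bound

Take $\tau_j=j/L$ and $\kappa\ge L+1$. Let $\mathcal M_{n,p}$ be the class of all models satisfying the seven assumptions above. The ideal matrix is the random matrix of Section 2.1, built from the two-scale eigenvectors.

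**Theorem 2.** *There are $c>0$ and $n_0$, depending only on $L$, such that for all $n\ge n_0$ and $p\ge2$,*
$$\inf_{\check\Sigma}\ \sup_{\mathcal M_{n,p}}\ \mathbb P\Big(\big\|\check\Sigma\,\Sigma_{{\rm Ideal},L}^{-1}-I_p\big\|>c\min\{\rho_{n,p},1\}\Big)\ge\frac13,$$
*where the infimum is over all measurable functions of the observed prices and trading times.*

*With $p^{1/4}n^{-1/2}$ in place of $\rho_{n,p}$, the bound holds over a subclass with no drift and no noise, in which $S_t$ is constant on each partition, has bounded diagonal, and has only one eigenvalue above 2.*

By Theorems 1 and 2, the ideal matrices of the partitions can be estimated consistently, uniformly over $\mathcal M_{n,p}$, if and only if $p=o(n^2)$.

**Remark 3.** Optimality refers to the class $\mathcal M_{n,p}$. The construction that yields $(\log p)^{1/2}$ uses up to $n^{1/24}$ factors. With two factors it yields $n^{-1/4}$ without the logarithm. We do not claim optimality over the subclass with bounded spectrum.

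### 3.2 Application to Portfolio Allocation

Let $\widehat w$ and $w_{\rm Ideal}$ be the minimum variance weights $A^{-1}1_p/(1_p^{\rm T}A^{-1}1_p)$ for $A=\widehat\Sigma$ and $A=\Sigma_{\rm Ideal}$ respectively. Write $|w|_*=(w^{\rm T}\Sigma_{\rm Ideal}w)^{1/2}$, and let ${\rm Cond}$ denote the condition number.

**Corollary 3.** *Under the assumptions of Theorem 1 with $p=o(n^2)$,*
$${\rm Cond}(\widehat\Sigma_j)\le\{1+O_P(\rho_{n,p})\}\,{\rm Cond}(\Sigma_j),\qquad \frac{|\widehat w-w_{\rm Ideal}|_*}{|w_{\rm Ideal}|_*}=O_P(\rho_{n,p}).$$

## 4 Practical Implementation

Once $P_{-j}$ is available, projecting the prices takes $O(np^2)$ operations. All windows and eigenvalues then take $O(np)$ more.

Rule (2.3) depends on the unit of the log-prices. A fixed change of unit alters only $\kappa$, and a natural choice makes the average asset variance close to one.

If $p=O(n)$, the selection step can be omitted. The proof then applies with one common window, the smallest power of two not below $n^{1/2}$.

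## 5 Conclusion

Under the stated assumptions, the ideal eigenvalue-regularized matrix of a partition has the minimax rate (1.1). Microstructure noise sets the rate up to $p\asymp n\log^2n$. Beyond that point, non-synchronous trading of common factors sets it, until consistency is lost at $p\asymp n^2$. Leverage effects, jumps and a numerical comparison are not treated here.

## 6 Proof of Theorems

Positive constants $C$ and $c$ depend only on $\kappa$ and $L$, and may change between lines. We write $\rho=\rho_{n,p}$. We take $n$ large, since (3.1) is trivial for bounded $n$.

We use three standard inequalities, valid for $y,z>0$ with absolute constants. First, if $V$ is a sum of independent variables with values in $[0,b]$, Bernstein's inequality gives
$$\mathbb P(|V-EV|>EV/2+2bz)\le2e^{-z}.\tag{6.1}$$
Second, for a standard normal vector $\zeta$ and a symmetric matrix $\Lambda$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives
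$$\mathbb P\big(|\zeta^{\rm T}\Lambda\zeta-{\rm tr}\Lambda|>C(\|\Lambda\|_Fz^{1/2}+\|\Lambda\|z)\big)\le2e^{-z}.\tag{6.2}$$
Third, for independent centered $V_m$, the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) gives
$$\mathbb P\Big(\Big|\sum_mV_m\Big|>y\Big)\le Cy^{-8}\sum_mEV_m^8+2\exp\Big(-\frac{cy^2}{\sum_mEV_m^2}\Big).\tag{6.3}$$

*Removing the drift.* By (D1) and Girsanov's theorem, $W_t+\int_0^t\theta_s\,ds$ is an $\{\mathcal F_t\}$-Brownian motion under an equivalent measure $\mathbb Q$. This measure agrees with $\mathbb P$ on $\mathcal F_0$, and $E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^\kappa$. All assumptions therefore hold under $\mathbb Q$ with zero drift, and every event $\mathcal A$ satisfies
$$\mathbb P(\mathcal A)\le e^{\kappa/2}\,\mathbb Q(\mathcal A)^{1/2}.\tag{6.4}$$

*Conditioning.* In Lemmas 1 to 4, the assumptions of Theorem 1 hold, the drift is zero and $j$ is fixed. All probabilities and moments are conditional on $\mathcal G_j$ and on the increments of $W$ outside partition $j$.

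The volatility, the trading times, $u_i=u_{ij}$ and $d_i=d_{ij}\ge1/\kappa$ are then non-random. Within the partition, price increments are centered Gaussian Wiener integrals. They are independent of the noise, which still satisfies (E1) and (E2).

*Decoupling.* Take $r$ sets of indices in increasing order, with consecutive sets at least $k_n$ apart. By (E2) and induction, the joint law of the noise on these sets is within total variation distance $r\kappa/n$ of the product of their laws. We may therefore treat the sets as independent, at a cost of $r\kappa/n$ in the probability of any event determined by this noise and $W$. This is the usual blocking argument (Yu, 1994). It applies to entire noise vectors, so the cost is paid once for all $p$ directions.

Define
$$a_i(s)=n\,{\rm var}\big(u_i^{\rm T}(X(s)-X(s-1))\big),\qquad q_i=\frac1n\sum_{s=2}^{n(j)}a_i(s)^2,$$
$$h_0=(n^2+p^2n^{-1/4})^{1/4},\qquad h_i=(h_0^4+q_i)^{1/4}.$$

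**Lemma 1.** *We have $a_i(s)\le Cp$ and $\sum_{i=1}^pq_i\le Cp^2$. Consequently $h_i\le Cn$ and $(h_i/n)^{1/2}\le C\rho$.*

*Proof of Lemma 1.* The $u_i$ form an orthonormal basis, so
$$\sum_ia_i(s)=n\sum_{k=1}^p\int_{t_{s-1}^k}^{t_s^k}(S_t)_{kk}\,dt\le n\int_{v_{s-2}}^{v_s}{\rm tr}(S_t)\,dt\le2\kappa^2p.$$
Hence $\sum_iq_i\le n^{-1}\sum_s\big(\sum_ia_i(s)\big)^2\le Cp^2$. It follows that $h_i\le C(n^{1/2}+p^{1/2})$, which gives the remaining claims. □

**Lemma 2.** *There is a constant $C_0$ such that, with probability at least $1-Cn^{-1/2}$, for every $i$ the window $\widehat H_{ij}$ belongs to*
$$\mathcal W_i=\{H:\ H\text{ is a power of two},\ H\ge n^{1/2},\ h_i/C_0\le H\le C_0h_i\}.$$

*Proof of Lemma 2.* Write $\widehat q_{ij}=n^{-1}\sum_s\psi_s$, where $\psi_s=[\min\{y_s^2,p\}]^2$ and
$$y_s=a_i(s)^{1/2}Z_s+n^{1/2}u_i^{\rm T}(\epsilon(s)-\epsilon(s-1)).$$
Here $Z_s$ is standard normal and independent of the noise. By (E1), $E\psi_s\le C(a_i(s)^2+n^2)$.

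For every real $z$ we have $\mathbb P(|Z_s+z|\ge1/2)\ge1/2$. Conditioning on the noise and using Lemma 1,
$$E\psi_s\ge\tfrac12[\min\{a_i(s)/4,p\}]^2\ge c\,a_i(s)^2.$$
Therefore
$$cq_i\le E\widehat q_{ij}\le C(q_i+n^2).\tag{6.5}$$

Split $\{2,\dots,n(j)\}$ into consecutive groups of $k_n$ indices, the last possibly shorter. Each group contributes a number in $[0,2p^2n^{-1/2}]$ to $\widehat q_{ij}$. The odd-numbered groups use disjoint Brownian increments and noise indices at least $k_n$ apart, and so do the even-numbered groups. Decoupling each family costs at most $Cn^{-1/2}$.

Apply (6.1) to each family with $z=3\log n$, and take a union bound over the $p\le n^2$ directions. With probability at least $1-Cn^{-1/2}$,
$$|\widehat q_{ij}-E\widehat q_{ij}|\le\tfrac12E\widehat q_{ij}+24p^2n^{-1/2}\log n\quad\text{for all }i.$$
The last term is at most $h_0^4/2$ for large $n$. Together with (6.5), this gives $ch_i^4\le h_0^4+\widehat q_{ij}\le Ch_i^4$. The claim follows from (2.3). □

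Each $\mathcal W_i$ is non-random and has at most $C$ elements, so it suffices to study fixed windows. Fix $i$ and $H\in\mathcal W_i$, and write $u=u_i$ and $d=d_i$. Let $\bar X_m$ be the average of $X(s)$ over block $m$, and put
$$A_m=u^{\rm T}(\bar X_m-\bar X_{m-1}),\qquad B_m=u^{\rm T}(\bar X_{m+2}-\bar X_{m-3}).$$
Define $A_m'$ and $B_m'$ in the same way from the noise. Then $Q_j(u,H)=G_i(H)+R_i(H)$, where
$$G_i(H)=\sum_{m=4}^{N-2}A_mB_m,\qquad R_i(H)=\sum_{m=4}^{N-2}U_m,\qquad U_m=A_mB_m'+A_m'B_m+A_m'B_m'.$$

Let $T_m=v_{mH}$, $r_m=u^{\rm T}(X_{T_m}-X_{T_{m-1}})$ and $f_m=u^{\rm T}(\bar X_m-X_{T_m})$. Both $r_m$ and $f_m$ are Wiener integrals over $(T_{m-1},T_m]$, so the pairs $(r_m,f_m)$ are independent over $m$. Moreover,
$$A_m=r_m+f_m-f_{m-1},\qquad B_m=\sum_{l=m-2}^{m+2}r_l+f_{m+2}-f_{m-3}.\tag{6.6}$$
By (V2) and (A1), ${\rm var}(r_m)\le CdH/n$.

To bound ${\rm var}(f_m)$, introduce the staleness errors $\xi_s=u^{\rm T}(X_{v_s}-X(s))$. With sums running over block $m$,
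$$f_m=\frac1H\sum_su^{\rm T}(X_{v_s}-X_{T_m})-\frac1H\sum_s\xi_s.$$
The first average has variance at most ${\rm var}(r_m)$. Call the variance of the second $\omega_m$.

Each $\xi_s$ is a Wiener integral over $(v_{s-1},v_s]$, so the $\xi_s$ are independent. Also, $u^{\rm T}(X(s+1)-X(s))$ equals $\xi_s$ plus a Wiener integral over $(v_s,v_{s+1}]$. Thus ${\rm var}(\xi_s)\le a_i(s+1)/n$ for $s\le NH\le n(j)-1$. Lemma 1, the Cauchy–Schwarz inequality and $q_i\le CH^4$ give
$$\omega_m\le\frac1{nH^2}\sum_sa_i(s+1)\le\frac{Cp}{nH},\qquad\sum_{m=1}^N\omega_m^2\le\frac{q_i}{nH^3}\le\frac{CH}n.\tag{6.7}$$

Set $\nu_m=H/n+\sum_{l=m-3}^{m+2}\omega_l$. Since $d\ge1/\kappa$ and $N\le\kappa n/H$, we conclude that
$${\rm var}(A_m)+{\rm var}(B_m)\le Cd\nu_m,\qquad\sum_m\nu_m^2\le\frac{CH}n,\qquad\max_m\nu_m\le\frac Hn+\frac{Cp}{nH}.\tag{6.8}$$

**Lemma 3.** *For $x\ge1$,*
$$\mathbb P\Big(\max_i\max_{H\in\mathcal W_i}|G_i(H)/d_i-1|>x\rho\Big)\le Cx^{-8}.$$

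*Proof of Lemma 3.* Write $G=G_i(H)$. If $N<6$, then $G=0$ and $H\ge cn$, so $|G/d-1|=1\le C\rho$ by Lemma 1. Suppose from now on that $N\ge6$.

We start with the bias. By (6.6),
$$E(A_mB_m)=Er_m^2+E(f_mr_m)-E(f_{m-1}r_{m-1}).$$
The sum telescopes, giving
$$EG=u^{\rm T}\Sigma(T_3,T_{N-2})u+E(f_{N-2}r_{N-2})-E(f_3r_3).$$
The part of the partition outside $(T_3,T_{N-2}]$ has length at most $CH/n$. By (V2), the first term thus differs from $d$ by at most $CdH/n$. Since $H\le Cn$, (6.7) gives ${\rm var}(f_m)\le Cd$, so each remaining term is at most $Cd(H/n)^{1/2}$ in absolute value. Hence
$$|EG/d-1|\le C(H/n)^{1/2}\le C\rho.\tag{6.9}$$

For the fluctuation, write the vectors $(A_m)$ and $(B_m)$ as $\mathsf A\zeta$ and $\mathsf B\zeta$, with $\zeta$ standard normal. Then $G/d=\zeta^{\rm T}\Lambda\zeta$, where $\Lambda=(\mathsf A^{\rm T}\mathsf B+\mathsf B^{\rm T}\mathsf A)/(2d)$. The pairs $(A_m,B_m)$ and $(A_{m'},B_{m'})$ are independent when $|m-m'|\ge6$. By (6.8),
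$$2\|\Lambda\|_F^2={\rm var}(G/d)\le C\sum_m\nu_m^2\le CH/n.\tag{6.10}$$
The covariance matrices $\mathsf A\mathsf A^{\rm T}$ and $\mathsf B\mathsf B^{\rm T}$ have at most 11 nonzero entries per row, so
$$\|\Lambda\|\le\|\mathsf A\|\|\mathsf B\|/d\le C\max_m\nu_m.\tag{6.11}$$
We treat two kinds of directions separately.

*Directions with $q_i>h_0^4$.* Here $H^4\le Cq_i$. Integrating (6.2), and using $\|\Lambda\|\le\|\Lambda\|_F$ and (6.10),
$$E|(G-EG)/d|^8\le C(H/n)^4\le Cq_in^{-4}.$$
By Lemma 1, the sum of these moments over all such $i$ and all $H\in\mathcal W_i$ is at most $Cp^2n^{-4}\le C\rho^8$. By Markov's inequality, the largest of these fluctuations exceeds $x\rho$ with probability at most $Cx^{-8}$.

*Directions with $q_i\le h_0^4$.* Here $H\le C(n^{1/2}+p^{1/2}n^{-1/16})$. Since $\log p\le2\log n$, (6.10) gives $\|\Lambda\|_F(\log p)^{1/2}\le C\rho$.

If $p\le n^{9/8}$, then $H\asymp n^{1/2}$, and (6.8) and (6.11) give $\|\Lambda\|\le Cn^{-3/8}$. If $p>n^{9/8}$, then $\|\Lambda\|\le\|\Lambda\|_F\le Cp^{1/4}n^{-1/2-1/32}$. In both cases $\|\Lambda\|\log p\le C\rho$.

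Apply (6.2) with $z=y\log p$ and $y\ge2$. The largest of these fluctuations exceeds $Cy\rho$ with probability at most $Cp^{1-y}\le C2^{1-y}$.

These two bounds and (6.9) prove the lemma for $x$ above a constant. Enlarging $C$ covers the other values of $x$. □

**Lemma 4.** *For $x\ge1$,*
$$\mathbb P\Big(\max_i\max_{H\in\mathcal W_i}|R_i(H)|/d_i>x\rho\Big)\le C(x^{-8}+n^{-1/2}).$$

*Proof of Lemma 4.* Fix a power of two $H\ge n^{1/2}$, and split the sum over $m$ into its seven residue classes modulo 7. The term $U_m$ uses the noise on three index sets: block $m-3$, the union of blocks $m-1$ and $m$, and block $m+2$. Within a residue class, consecutive sets are separated by a whole block, so they can be decoupled.

The cost for all seven classes is at most $3N\kappa/n\le C/H$. Summed over all powers of two $H\ge n^{1/2}$, it is at most $Cn^{-1/2}$.

Now let $H\in\mathcal W_i$. After decoupling, the $U_m$ in a class are independent. For each $m$, the variables $A_m'$, $B_m'$ and the pair $(A_m,B_m)$ are also independent and centered. Thus $EU_m=0$, and (E1) and (6.8) give
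$$\big(E|U_m/d|^8\big)^{1/8}\le C\big(\nu_m^{1/2}H^{-1/2}+H^{-1}\big)\le C(\nu_m/H)^{1/2}.$$
The last step uses $\nu_m\ge H/n\ge1/H$. By (6.8) again,
$$\sum_mE(U_m/d)^2\le\frac CH\Big(N\sum_m\nu_m^2\Big)^{1/2}\le Cn^{-1/2},\qquad\sum_mE(U_m/d)^8\le\frac C{H^4}\Big(\sum_m\nu_m^2\Big)^2\le Cn^{-3}.$$

Apply (6.3) with $y=x\rho/7$. There are at most $Cp$ choices of direction, window and class, and $\rho^2n^{1/2}\ge\log p$. The probability in the lemma is therefore at most
$$Cpn^{-3}\rho^{-8}x^{-8}+Cp^{1-cx^2}+Cn^{-1/2}.$$
The first term is at most $Cx^{-8}$, because $\rho^8\ge c(n^{-1/4})^4(p^{1/4}n^{-1/2})^4=cpn^{-3}$. The second is at most $Cx^{-8}$ once $x$ exceeds a constant, and the claim is trivial for smaller $x$. □

*Proof of Theorem 1.* The matrices $\widehat\Sigma_j$ and $\Sigma_{{\rm Ideal},j}$ share their eigenvectors, so
$$\ell_n=\max_{i,j}|\widehat d_{ij}/d_{ij}-1|.$$
For large $n$ we have $d_{ij}\ge1/\kappa\ge1/n$, so the floor at $1/n$ cannot increase an error. Combine Lemmas 2 to 4, integrate out the conditioning and sum over $j$. This gives
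$$\mathbb Q(\ell_n>x\rho)\le C(x^{-8}+n^{-1/2}),$$
and (6.4) yields (3.1).

Summing the inequalities $-\ell_n\Sigma_{{\rm Ideal},j}\preceq\widehat\Sigma_j-\Sigma_{{\rm Ideal},j}\preceq\ell_n\Sigma_{{\rm Ideal},j}$ over $j$ gives (3.2). The identity
$$\widehat\Sigma\,\Sigma_{\rm Ideal}^{-1}-I_p=\sum_j\big(\widehat\Sigma_j\Sigma_{{\rm Ideal},j}^{-1}-I_p\big)\Sigma_{{\rm Ideal},j}\Sigma_{\rm Ideal}^{-1}$$
gives (3.3). The final claim follows from $\|\Sigma_{{\rm Ideal},j}\|\le\sup_t\|S_t\|$ and $\|\Sigma_{\rm Ideal}^{-1}\|\le\kappa$. □

We turn to the lower bound. All models below have $X_0=0$, zero drift, $n(j)=n$ and $v_s=\tau_{j-1}+s\Delta$, where $\Delta=1/(nL)$. In partitions $1,\dots,L-1$, every asset trades exactly at the times $v_s$, there is no noise, and $S_t$ equals a fixed matrix $\Gamma$.

In particular, $X_{\tau_{L-1}}$ is observed. After it is subtracted, the data of partition $L$ are independent of the earlier data. Competing models will differ only in partition $L$, so only that partition contributes to their Kullback–Leibler divergence, which we denote by ${\rm KL}$.

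**Lemma 5.** *Suppose ${\rm tr}(\Gamma)\le2p$. Suppose also that each of the $M$ largest eigenvalues of $\Gamma$ is at least $pn^{-1/12}$ away from all the others, and let $\phi_1,\dots,\phi_M$ be their unit eigenvectors in decreasing order. For large $n$, there is a non-random $\alpha\ge1/3$ such that the event*
$$\mathcal E=\{\|\widetilde\Sigma_{-L}-\alpha\Gamma\|\le pn^{-1/8}\}$$
*has probability at least $1-Cn^{-1/12}$. On $\mathcal E$, we have $1-(u_{kL}^{\rm T}\phi_k)^2\le36n^{-1/12}$ for all $k\le M$.*

*Proof of Lemma 5.* By (2.1), $\widetilde\Sigma_{-L}=\Delta\sum_{s,t}b_{st}Z_sZ_t^{\rm T}$, where the $Z_s$ are independent $N(0,\Gamma)$ vectors. The weights are symmetric, satisfy $|b_{st}|\le1$ and vanish for $|s-t|\ge K$. The mean is $\alpha\Gamma$, with
$$\alpha=\Delta\sum_sb_{ss}=\Delta(L-1)\{n-K-\gamma_1(n-1)\}\to(L-1)/L.$$
Diagonalizing $(b_{st})$ gives
$$E\|\widetilde\Sigma_{-L}-\alpha\Gamma\|_F^2=\Delta^2\sum_{s,t}b_{st}^2\,\{({\rm tr}\Gamma)^2+{\rm tr}(\Gamma^2)\}\le Cp^2n^{-1/3}.$$
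Markov's inequality bounds the probability of $\mathcal E^c$.

By the Davis–Kahan theorem (Yu et al., 2015, Corollary 1), the sine of the angle between corresponding eigenvectors is at most twice the norm of the perturbation divided by the population eigengap. On $\mathcal E$, this is at most $2pn^{-1/8}/(\alpha pn^{-1/12})\le6n^{-1/24}$. □

The next lemma is the calculation behind the univariate rate $n^{-1/4}$ of Gloter and Jacod (2001).

**Lemma 6.** *Let $\Omega_k=(\min\{s,t\})_{s,t\le k}$. Then $\Omega_k\succeq I_k/4$, and for $\delta,\eta>0$,*
$${\rm KL}\big(N(0,(1+\delta)\Omega_k+\eta I_k),\ N(0,\Omega_k+\eta I_k)\big)\le\delta^2k\eta^{-1/2}.$$

*Proof of Lemma 6.* The eigenvalues of $\Omega_k$ are $m_l=\{4\sin^2((2l-1)\pi/(4k+2))\}^{-1}$ for $l=1,\dots,k$. They satisfy $1/4\le m_l\le3k^2/l^2$. With $x_l=\delta m_l/(m_l+\eta)$, the divergence is
$$\frac12\sum_l\{x_l-\log(1+x_l)\}\le\frac14\sum_lx_l^2\le\frac{\delta^2}4\int_0^\infty\Big[\min\Big\{1,\frac{3k^2}{\eta t^2}\Big\}\Big]^2dt=\frac{\delta^2k}{(3\eta)^{1/2}}.\qquad\square$$

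*Proof of Theorem 2.* We use two testing bounds. Each gives a condition under which every test errs with probability above $2/5$ under at least one hypothesis.

For two hypotheses, ${\rm KL}(\mathbb P_1,\mathbb P_0)\le1/25$ suffices, by Pinsker's inequality. For $\mathbb P_0,\dots,\mathbb P_M$ with $M\ge2$, it suffices that $\max_k{\rm KL}(\mathbb P_k,\mathbb P_0)\le(\log M)/100$. Indeed, Theorem 2.5 of Tsybakov (2009) then bounds the largest error probability below by
$$\frac{M^{1/2}}{1+M^{1/2}}\Big(1-\frac1{50}-\frac1{(50\log M)^{1/2}}\Big)>\frac25.$$

Fix an estimator $\check\Sigma$, and put $z_i=L\,u_{iL}^{\rm T}\check\Sigma u_{iL}$. For $0<\delta\le1$, let $\mathcal A_\delta$ be the event $\|\check\Sigma\,\Sigma_{{\rm Ideal},L}^{-1}-I_p\|\le\delta/10$. Since $u_{iL}$ is an eigenvector of the ideal matrix, on $\mathcal A_\delta$ we have
$$|z_i/(Ld_{iL})-1|\le\delta/10\quad\text{for all }i.\tag{6.12}$$

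In both constructions below, $S_t$ is constant on each partition, $S_t\succeq I_p$ and ${\rm tr}(S_t)\le3p$. The noise is either zero or independent standard normal. The models therefore belong to $\mathcal M_{n,p}$.

*Step 1: the noise term.* Let $p\le n^2$, and set
$$M=\min\{p,\lfloor n^{1/24}\rfloor\},\qquad\delta=n^{-1/4}(\log M)^{1/2}/10.$$
For large $n$ we have $M\ge2$ and $\log M\ge(\log p)/50$. Let $\phi_1,\dots,\phi_M$ be the normalized indicator vectors of disjoint groups of $\lfloor p/M\rfloor$ assets. The matrix
$$\Gamma=I_p+pM^{-2}\sum_{k=1}^M(M+1-k)\phi_k\phi_k^{\rm T}$$
satisfies the conditions of Lemma 5.

In partition $L$, let all assets trade at the times $v_s$, with independent $N(0,I_p)$ noise. Let $S_t=I_p$ under $\mathbb P_0$, and $S_t=I_p+\delta\phi_k\phi_k^{\rm T}$ under $\mathbb P_k$. These two laws differ only in the projection on $\phi_k$, which is independent of the orthogonal components. Lemma 6 with $\eta=nL$ gives
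$${\rm KL}(\mathbb P_k,\mathbb P_0)\le\delta^2n^{1/2}=(\log M)/100.$$

Under $\mathbb P_0$, every $Ld_{iL}$ equals one. Under $\mathbb P_k$, we have $Ld_{iL}=1+\delta(u_{iL}^{\rm T}\phi_k)^2$. On $\mathcal E$ and for large $n$, this is at least $1+3\delta/4$ for $i=k$, and hence at most $1+\delta/4$ for $i\ne k$. Also,
$$(1+\delta/4)(1+\delta/10)<1+\delta/2<(1+3\delta/4)(1-\delta/10).$$
Consider the test that returns the first $i\le M$ with $z_i>1+\delta/2$, and returns zero if there is none. By (6.12), it is correct on $\mathcal E\cap\mathcal A_\delta$. Under some hypothesis, $\mathcal A_\delta$ therefore fails with probability at least $2/5-Cn^{-1/12}\ge1/3$.

*Step 2: the staleness term.* Let $p\ge2$ be arbitrary, and set $\delta=\min\{1,p^{1/4}n^{-1/2}\}/10$. Let $e_1$ and $e_2$ be the normalized indicator vectors of two disjoint groups of $\lfloor p/2\rfloor$ assets. Define
$$\phi=(e_1-e_2)/\sqrt2,\qquad\chi=(e_1+e_2)/\sqrt2,\qquad\Gamma=I_p+p\phi\phi^{\rm T}.$$
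In partition $L$ there is no noise. The first group trades at the times $v_s-\Delta/2$, and all other assets trade at the times $v_s$. Under $\mathbb P_k$, for $k=0,1$, let
$$S_t=I_p+p\chi\chi^{\rm T}+k\delta\phi\phi^{\rm T}.$$
These two models lie in the subclass described in the theorem.

Measure time and prices from $\tau_{L-1}$, and put $F=\chi^{\rm T}X$ and $Z=\phi^{\rm T}X$. These are independent Brownian motions with variance rates $1+p$ and $1+k\delta$. The component of $X$ orthogonal to $\phi$ and $\chi$ is independent of them, and has the same law under both hypotheses.

The informative data are thus $\sqrt2e_1^{\rm T}X=Z+F$ at odd multiples of $\Delta/2$, and $-\sqrt2e_2^{\rm T}X=Z-F$ at even multiples. After scaling by $(2/\Delta)^{1/2}$, they form a centered Gaussian vector with covariance
$$(1+k\delta)\Omega_{2n}+(1+p)J\Omega_{2n}J,\qquad J={\rm diag}(1,-1,\dots,1,-1).$$
By Lemma 6, $(1+p)J\Omega_{2n}J\succeq(p/4)I_{2n}$. The vector therefore has the law of an $N(0,(1+k\delta)\Omega_{2n}+(p/4)I_{2n})$ vector plus an independent Gaussian vector whose law does not depend on $k$. Adding the latter cannot increase the divergence, so Lemma 6 gives
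$${\rm KL}(\mathbb P_1,\mathbb P_0)\le4\delta^2np^{-1/2}\le1/25.$$

It remains to separate the two ideal matrices. Apply Lemma 5 with $M=1$, and write $u=u_{1L}$. On $\mathcal E$, the top eigenvalue of $\widetilde\Sigma_{-L}$ is simple for large $n$. Both $\mathcal E$ and the law of $\widetilde\Sigma_{-L}$ are invariant under conjugation by orthogonal matrices that fix $\phi$. Hence
$$E\big[p(u^{\rm T}\chi)^21_{\mathcal E}\big]=\frac p{p-1}E\big[\{1-(u^{\rm T}\phi)^2\}1_{\mathcal E}\big]\le72n^{-1/12}.$$
Let $D=1+p(u^{\rm T}\chi)^2$, which can be computed from the data. With probability at least $1-Cn^{-1/12}$, we have both $D\le2$ and $(u^{\rm T}\phi)^2\ge3/4$.

On this event, $Ld_{1L}=D$ under $\mathbb P_0$ and $Ld_{1L}\ge D(1+3\delta/8)$ under $\mathbb P_1$. Since
$$1+\delta/10<1+\delta/5<(1+3\delta/8)(1-\delta/10),$$
the test that selects $\mathbb P_1$ when $z_1>D(1+\delta/5)$ is correct whenever $\mathcal A_\delta$ also holds. As in Step 1, $\mathcal A_\delta$ fails with probability at least $1/3$ under one of the hypotheses.

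Step 2 proves the second claim of the theorem, and also the first claim when $p>n^2$. When $p\le n^2$, the larger of the two values of $\delta$ is at least $c\rho$, which proves the first claim in that case. □

*Proof of Corollary 3.* Since $\rho\to0$, we have $\ell_n<1/2$ with probability tending to one. Each $d_{ij}$ lies between the extreme eigenvalues of $\Sigma_j$, so
$${\rm Cond}(\widehat\Sigma_j)\le\frac{1+\ell_n}{1-\ell_n}{\rm Cond}(\Sigma_j).$$

Let $e=\widehat w-w_{\rm Ideal}$. This vector is orthogonal to $1_p$, and hence to both $\widehat\Sigma\widehat w$ and $\Sigma_{\rm Ideal}w_{\rm Ideal}$. By (3.2),
$$(1-\ell_n)|e|_*^2\le e^{\rm T}\widehat\Sigma e=-e^{\rm T}(\widehat\Sigma-\Sigma_{\rm Ideal})w_{\rm Ideal}\le\ell_n|e|_*|w_{\rm Ideal}|_*.$$
Both claims now follow from Theorem 1. □
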